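# Reparameterization Costs the Square Root of the Entropy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A generative model can be described by the distributions $P_\theta$ it represents, or by the program $g_\theta(Z)$ that turns noise $Z$ into a sample. The loss sees only the first description, while backpropagation runs through the second. If the distributions depend gently on $\theta$, can the program be made to depend gently on $\theta$ too?

The opposite implication underlies the Wasserstein GAN. Arjovsky, Chintala and Bottou [1, Theorem 1] use the same noise at two parameter values, and bound the Earth Mover distance by

$$W_1(P_\theta,P_{\theta'})\le \mathbb E|g_\theta(Z)-g_{\theta'}(Z)|\le L(\theta)\,|\theta-\theta'|.\tag{1}$$

The gradient of a feedforward network grows at most linearly in $|z|$. On bounded parameter sets, the same coupling therefore controls every $W_p$ with $p<\infty$ when the prior is Gaussian, and $W_\infty$ when it is uniform. So a family of distributions must be Lipschitz in these distances if it comes from such a network. We ask how much of the second inequality in (1) can be recovered from this necessary condition.

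With one parameter nothing is lost, because each sample can follow optimal transport along the parameter interval [2]. With two parameters there are loops. Going around a loop restores the distribution, but it may shuffle the samples, and a generator has to undo the shuffle somewhere. Hierarchical rounding [3, 4, 5] pays a constant for this at every scale, which gives a displacement of order $t\log(1/t)$ for a parameter step $t$.

We show that the price is smaller, and determine it.

- Section 2 states the main result. Every $W_2$-Lipschitz model with $d$ parameters has a generator whose mean displacement is $O\big(t\sqrt{d(1+H)}\big)$, where $H$ is the smaller of $\log(1/t)$ and the entropy of the model at resolution $t$. The data dimension plays no role. For each fixed $d\ge2$ the order is optimal, even for $W_\infty$-Lipschitz models in the plane.
- Section 3 describes the generator. It moves one sample by optimal transport along a sequence of increasingly accurate noisy copies of $\theta$.
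- Section 4 draws two consequences. A Lipschitz family of $N$-point clouds can be labeled with total variation $O(\sqrt{\log N})$ per point. A smooth generator with Earth Mover error $\varepsilon$ can have mean gradient $O(\sqrt{\log(1/\varepsilon)})$. Neither order can be improved.

## 2 Different Generators

Parameters lie in $\Theta=[0,1]^d$ and data in $\mathcal X=[-1,1]^n$. We write $|\cdot|$ for Euclidean and Frobenius norms, and take logarithms in base 2. The positive constants $c,C$ are universal unless they carry subscripts. We use the following objects.

- A *model* is a family $(P_\theta)_{\theta\in\Theta}$ of distributions on $\mathcal X$. It is *$W_p$-Lipschitz* if $W_p(P_\theta,P_{\theta'})\le|\theta-\theta'|$, where $W_p$ is the least $L^p$ distance between random vectors with the two given laws. The condition gets stronger as $p$ grows.
- A *generator* for the model is a jointly Borel map $g$, with a noise variable $Z$ on a standard Borel space, such that $g_\theta(Z)\sim P_\theta$ for every $\theta$. Its *mean modulus* is
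$$\omega_g(t)=\sup_{|h|\le t}\int_{\Theta\cap(\Theta-h)}\mathbb E|g_{\theta+h}(Z)-g_\theta(Z)|\,d\theta .$$
- The *entropy at resolution $t$* is
$$H_t(P)=\int\log\frac1{P(B(x,t))}\,dP(x),$$
where $B(x,t)$ is the open ball. It is finite, nonincreasing in $t$, and at most the Shannon entropy when $P$ is discrete.
- An *$N$-point cloud* is a distribution $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed. It has $H_t\le\log N$.

The basic obstruction is classical [6, 7].

**Example 1 (Two points that trade places).** Let $(\rho,\varphi)$ be polar coordinates around the center of the parameter square, and let $P_\theta$ be uniform on $\pm\rho e^{i\varphi/2}\in\mathbb C$. This model is $W_\infty$-Lipschitz. One turn around the center exchanges the two points, so no generator is continuous in $\theta$.

Now let the noise choose a uniform ray from the center, and one of the two continuous branches on the complement of that ray. Parameters at angle $\alpha\le\pi$ are separated by the ray with probability $\alpha/2\pi$. Since $(\rho+\rho')\alpha\le\pi|\theta-\theta'|$, we get $\mathbb E|g_\theta-g_{\theta'}|\le\frac32|\theta-\theta'|$.

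One branch point thus costs only a constant. A general model may shuffle its mass around loops of every size, and the question is how those costs accumulate.

**Theorem 1.** *Every $W_2$-Lipschitz model has a generator $g$ and a function $L:\Theta\to[0,\infty]$ with $\int_\Theta L^2\le Cd$ such that, whenever $|\theta-\theta'|\le t$ and $0<t\le 1/2$,*

$$\mathbb E|g_\theta(Z)-g_{\theta'}(Z)|\le L(\theta)\,t\,\sqrt{1+\min\{H_t(P_\theta),\ \log(1/t)\}}.$$

*In particular $\omega_g(t)\le Ct\sqrt{d\log(1/t)}$.*

The proof is in Appendix B, as are those of the statements below.

For discrete models of finite entropy, Theorem 1 recovers the whole of (1) at almost every $\theta$. In general the square root has to stay.

**Theorem 2.** *Let $d,n\ge2$.*

1. *For every $k\ge1$ there is a $W_\infty$-Lipschitz model of $2^k$-point clouds all of whose generators satisfy*
$$\omega_g(t)\ge c\,t\sqrt k\qquad\text{for }0<t\le C^{-k}.$$
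2. *There is a single $W_\infty$-Lipschitz model all of whose generators satisfy, for all small $t$,*
$$\omega_g(t)\ge c\,t\,\frac{\sqrt{\log(1/t)}}{\log\log(1/t)}.$$

Fix $d,n\ge2$ and $2\le p\le\infty$. For small $t$, the best mean modulus that can be guaranteed for $W_p$-Lipschitz models therefore has order exactly $t\sqrt{\log(1/t)}$. For $N$-point clouds, with $N\ge2$ a power of two, it has order exactly $t\sqrt{\min\{\log N,\log(1/t)\}}$.

The exponent $1/2$ survives all the way down to, but not including, the Earth Mover hypothesis $p=1$, which our argument does not cover.

**Theorem 3.** *Let $1<p<2$. Every $W_p$-Lipschitz model has a generator with*

$$\omega_g(t)\le C_{d,p}\,t\sqrt{\log(1/t)}\,\log\log(1/t)\qquad\text{for }0<t\le1/4.$$

## 3 A Multiscale Generator

First extend the model to $\mathbb R^d$ by replacing each coordinate of $\theta$ with its distance to $2\mathbb Z$. The extension obeys the same Lipschitz bound, and it is even and 2-periodic in each coordinate.

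The generator has two ingredients. The first is a Borel map $\mathrm{Move}(a,b,x,v)$ with the following property. If $X\sim P_a$ and $V$ is an independent uniform variable, then $X$ and $\mathrm{Move}(a,b,X,V)$ form an optimal coupling of $P_a$ and $P_b$. Such a map exists by measurable selection of optimal plans [8, Corollary 5.22] and disintegration.

The second is the *Poisson race* [9, 5]. Draw a Poisson process of points $(y,\tau)$ in $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. The *winner* for a positive density $\varphi$ is the $y$ that minimizes $\tau/\varphi(y)$. It has law $\varphi$, and nearby densities usually have the same winner.

> **Algorithm 1.** The generator of Theorem 1.
>
> **Noise, shared by all $\theta$:** a sample $X_{-1}\sim P_0$, uniform variables $U,V_0,V_1,\dots$ on $[0,1]$, and Poisson processes $\Pi_0,\Pi_1,\dots$, all independent.
>
> 1. Set $o_{-1}=0$.
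> 2. For $j=0,1,2,\dots$:
>    - set $r_j=2^{-j-U}$;
>    - let the *anchor* $o_j$ be the winner in $\Pi_j$ for the density of $\mathcal N(\theta,r_j^2I)$;
>    - set $X_j=\mathrm{Move}(o_{j-1},o_j,X_{j-1},V_j)$, using $W_2$-optimal couplings.
> 3. Return $g_\theta=\lim_jX_j$.

Given the anchors, $X_j\sim P_{o_j}$ and the mean of $|X_j-X_{j-1}|$ is at most $|o_j-o_{j-1}|$. These distances are almost surely summable. So for each $\theta$ the limit exists almost surely and has law $P_\theta$. On the exceptional set we return $0$.

Two parameters at distance $t$ get different anchors at level $j$ with probability $O(t/r_j)$. From then on their samples travel to almost the same parameter by two different routes. For fixed $d$, bounding the discrepancy by the length of the routes costs $O(t)$ per level, which is the usual logarithm.

Two facts improve on this. First, the nonnegative curvature of $W_2$ forces the routes to almost agree at most scales: the squared discrepancies, relative to the scale, have a bounded sum. Second, a discrepancy is a coupling of $P_\theta$ with itself, and such a coupling can move mass by a distance $s$ only if $P_\theta$ has entropy at scale $s$. Balancing the two bounds gives the square root. Appendix A proves both facts.

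## 4 Consequences

### 4.1 Labeling point clouds

A point cloud is unordered, while a program that outputs one has to list its points in some order. Example 1 shows that this order may have to jump. We can now say how much.

**Corollary 1.** *Let $N\ge2$. Every $W_2$-Lipschitz model of $N$-point clouds can be written as $P_\theta=\frac1N\sum_i\delta_{x_i(\theta)}$, where the functions $x_i$ have bounded variation on $(0,1)^d$ and*

$$\frac1N\sum_{i=1}^N\mathrm{TV}(x_i)\le C_d\sqrt{\log N}.$$

*If $d,n\ge2$ and $N$ is a power of two, there are models for which the left side is at least $c\sqrt{\log N}$ under every labeling.*

### 4.2 The size of generator gradients

For fixed noise, Algorithm 1 is discontinuous in $\theta$. A neural generator is continuous, but it only has to represent the model approximately. Let $\Lambda(\varepsilon)$ be the infimum of

$$\int_\Theta\mathbb E|\nabla_\theta g_\theta(Z)|\,d\theta$$

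over all noise distributions and all Borel maps $g$ into $\mathcal X$ that are Lipschitz in $\theta$ for each $z$ and satisfy $\int_\Theta W_1(\mathrm{law}\ g_\theta(Z),P_\theta)\,d\theta\le\varepsilon$.

**Corollary 2.** *Let $\varepsilon>0$ be small enough in terms of $d$.*

1. *Every $W_2$-Lipschitz model has $\Lambda(\varepsilon)\le C_d\sqrt{\log(1/\varepsilon)}$. This bound is achieved with a uniform prior and a map that is smooth in $(\theta,z)$.*
2. *If $d,n\ge2$, some $W_\infty$-Lipschitz model has $\Lambda(\varepsilon)\ge c\sqrt{\log(1/\varepsilon)}$.*

The lower bound holds for every architecture and latent dimension. Take $n=2$ and the critics $f(x)=x_1$ and $f(x)=x_2$. The corresponding single-sample Wasserstein GAN gradients $\nabla_\theta f(g_\theta(Z))$ are the two rows of $\nabla_\theta g_\theta(Z)$. One of them must therefore have mean size at least $c\sqrt{\log(1/\varepsilon)}$, although $\theta\mapsto\int f\,dP_\theta$ is 1-Lipschitz for every 1-Lipschitz critic.

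## 5 Related Work

Simultaneous couplings of many distributions have been studied under several names.

- **Superposition principles.** Lisini [2] lifts Wasserstein curves to random curves with no loss. Brenier [10, Problem 3.1] asked for a version with several parameters that preserves Dirichlet energy. Lavenant [7] showed that there is none, using the complex square root, and later studied optimal liftings of general functionals [11]. Theorems 1 and 2 give a sharp substitute, in the first moment, for Lipschitz models.

- **Hierarchical rounding.** The closest upper bounds are those of Kleinberg and Tardos [3], Charikar [4], and Li and Anantharam [5]. The last paper couples all distributions on the grid $\{0,\dots,s\}^n$ within a factor $O(\sqrt n\log s)$ of $W_1$. It also shows that no finite factor works on $\mathbb R^n$ for $n\ge2$. These results apply to all distributions at once, whereas we use a parameterization and a moment above the first. The idea of running Poisson races across scales comes from [5]. We run them in parameter space.

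- **Multiple-valued functions.** Families of point clouds are Almgren's $Q$-valued functions. Measurable selections, and regular selections on intervals, are treated in [6]. We know of no earlier determination of how the variation of a selection must grow with the number of points.

- **Regular random maps.** Jost, Matveev, Portegies and Rodrigues [12] give conditions for representing families of measures by regular maps, and observe that a $W_\infty$ bound is necessary for uniformly Lipschitz ones. Salmona et al. [13] bound from below the Lipschitz constant of a generator in its noise input. Our bounds concern its parameters.

Several ideas in the proofs are borrowed. Lemma 1 uses the quadratic inequalities that express nonnegative curvature [14]. Summing squared defects over scales follows Dorronsoro [15], and telescoping logarithms of ball masses follows Fakcharoenphol, Rao and Talwar [16]. The lower bound repeats one obstruction at many scales, in the spirit of Laakso [17].

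## 6 Conclusion

The coupling bound behind the Wasserstein GAN has a converse for $W_2$-Lipschitz models. It loses the square root of the entropy, capped at $\sqrt{\log(1/t)}$, and this loss is necessary already with two parameters and planar data.

Three points remain open: whether the factor $\log\log(1/t)$ in Theorem 3 can be removed, whether $\sqrt d$ is the right dependence on the number of parameters, and whether $L$ in Theorem 1 can be taken bounded.

## A Why two routes almost agree

The model is extended to $\mathbb R^d$ as in Section 3, and $\langle\cdot\rangle$ denotes the average over a period $[0,2)^d$. Write $D(a,b)=W_p(P_a,P_b)$, and $\|\cdot\|$ for the $L^p$ norm. We take $p=2$ except in the proof of Theorem 3.

Any $A\sim P_a$ and $B\sim P_b$ satisfy $\|A-B\|\ge D(a,b)$. We call them *matched* when equality holds. After enlarging the probability space, we can always match a new variable of prescribed law to a given one.

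For parameters $\theta,o,o'$, put $a=3o-o'-\theta$ and $b=2o'-\theta$, and define

$$\begin{aligned}
S&=3\big[D(o,o')^2+D(o,\theta)^2+D(o,a)^2\big]-\big[D(o',\theta)^2+D(\theta,a)^2+D(a,o')^2\big],\\
M&=2D(o',\theta)^2+2D(o',b)^2-D(\theta,b)^2,\\
T(\theta,o,o')&=4(S+M).
\end{aligned}$$

Both $S$ and $M$ vanish identically when $D$ is replaced by Euclidean distance.

**Lemma 1.** *Let $X\sim P_o$, $X'\sim P_{o'}$ and $Y,Y'\sim P_\theta$. If the pairs $(X,X')$, $(X,Y)$ and $(X',Y')$ are matched, then $\|Y-Y'\|^2\le T(\theta,o,o')$. In particular $T\ge0$.*

*Proof.* Match $A\sim P_a$ to $X$. In a Hilbert space, $\sum_{i<j\le3}\|u_i-u_j\|^2\le3\sum_{i\le3}\|u_i\|^2$. Apply this to $X'-X$, $Y-X$ and $A-X$. Since $\|Y-A\|\ge D(\theta,a)$ and $\|A-X'\|\ge D(a,o')$, we get

$$\|Y-X'\|^2\le D(o',\theta)^2+S.$$

Next match $B\sim P_b$ to $X'$. The parallelogram law gives

$$\|Y+B-2X'\|^2=2\|Y-X'\|^2+2\|B-X'\|^2-\|Y-B\|^2\le M+2S.$$

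Likewise $\|Y'+B-2X'\|^2\le M$. Hence $\|Y-Y'\|^2\le2(M+2S)+2M=T$. ∎

**Lemma 2.** *Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^d$, and set*

$$G(\theta)^2=\int_0^1\mathbb E\,T\big(\theta,\ \theta+r\xi,\ \theta+\tfrac r2\xi'\big)\,\frac{dr}{r^3}.$$

*For a $W_2$-Lipschitz model, $\int_\Theta G^2\le Cd$.*

*Proof.* Let $\mathcal E(r)=r^{-2}\langle\mathbb E\,D(\theta,\theta+r\xi)^2\rangle$, which lies in $[0,d]$. Each term of $T$ has the form $D(\theta+r\eta,\theta+r\eta')^2$, where $\eta-\eta'\sim\mathcal N(0,s^2I)$ for a numerical constant $s>0$. By periodicity, its expected average is $r^2s^2\mathcal E(sr)$. Therefore

$$r^{-2}\langle\mathbb E\,T\rangle=\sum_mc_m\mathcal E(s_mr)$$

for finitely many numerical constants $c_m\in\mathbb R$ and $s_m>0$. The Euclidean distance has $T=0$ and $\mathcal E=d$, so $\sum_m c_m=0$. For every $\epsilon>0$,

$$\Big|\int_\epsilon^1\big(\mathcal E(sr)-\mathcal E(r)\big)\frac{dr}r\Big|=\Big|\int_1^s\mathcal E\,\frac{dr}r-\int_\epsilon^{s\epsilon}\mathcal E\,\frac{dr}r\Big|\le d\,|\ln s|.$$

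Since $T\ge0$, monotone convergence gives $\langle G^2\rangle\le Cd$. Finally $G$ is even and 2-periodic in each coordinate, so $\int_\Theta G^2=\langle G^2\rangle$. ∎

**Lemma 3.** *Fix a distribution $P$ on $\mathcal X$ and $t>0$, and put $t_l=2^lt$. There are numbers $q_l\ge0$ with $\sum_{l\ge1}q_l\le6H_t(P)$ such that, for all $Y,Y'\sim P$ and all $s>0$,*

$$\mathbb E|Y-Y'|\le2t+\frac{\mathbb E|Y-Y'|^2}s+2\sum_{l\ge1:\ t_l<s}t_lq_l.$$

*Proof.* Set $q_l=2\big(H_{t_{l-1}}(P)-H_{t_{l+2}}(P)\big)$. The sum telescopes to at most $6H_t(P)$.

Suppose $t_l<|Y-Y'|\le2t_l$. The balls of radius $t_{l-1}$ around $Y$ and $Y'$ are disjoint, and both lie in $B(Y,t_{l+2})\cap B(Y',t_{l+2})$. So the nonnegative function

$$\phi(x)=\log\frac{P(B(x,t_{l+2}))}{P(B(x,t_{l-1}))}$$

is at least 1 at $Y$ or at $Y'$. This event therefore has probability at most $2\int\phi\,dP=q_l$.

To finish, split the expectation according to whether $|Y-Y'|$ is at most $2t$, exceeds $s$, or lies in an interval $(t_l,2t_l]$ with $l\ge1$ and $t_l<s$. ∎

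The last lemma is a standard property of the Poisson race [5].

**Lemma 4.** *Let $o,o'$ be the winners of one race for positive densities $\varphi,\psi$ at total variation distance $\delta$. Then $o\sim\varphi$ and $o'\sim\psi$. Restricted to the event $o\ne o'$, the law of either winner has density at most $|\varphi-\psi|+\delta\varphi$.*

*Proof.* A point placed at $(x,\tau)$ wins for $\varphi$ with probability $e^{-\tau/\varphi(x)}$. It wins for both densities with probability $e^{-\tau I(x)}$, where

$$I(x)=\int\max\Big\{\frac{\varphi(y)}{\varphi(x)},\frac{\psi(y)}{\psi(x)}\Big\}dy\le\frac{1+\delta}{\min\{\varphi(x),\psi(x)\}}.$$

Integrate over $\tau$, using Mecke's formula. The winner has density $\varphi$, and a common winner has density at least $(1-\delta)\min\{\varphi,\psi\}$. Subtracting this from $\varphi$ or from $\psi$ gives the claim. ∎

## B Proofs of the main results

### Proof of Theorem 1

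Fix $\theta,\theta',t$, and choose $k\ge1$ with $2^{-k}\le t<2^{1-k}$. Write $o_j,X_j$ for the run of Algorithm 1 at $\theta$, and $o_j',X_j'$ for the run at $\theta'$. We condition on $U$ until we sum over the levels.

**Reduction to couplings of $P_\theta$ with itself.** With fresh independent uniform variables $V_i^*$, set

$$Y_i=\mathrm{Move}(o_i,\theta,X_i,V_i^*),\qquad Y_i'=\mathrm{Move}(o_i',\theta,X_i',V_i^*)\qquad(-1\le i\le k).$$

Given the anchors, both have law $P_\theta$. Summing the lengths of the remaining moves gives

$$\mathbb E|g_\theta-Y_k|+\mathbb E|g_{\theta'}-Y_k'|\le C\sqrt d\,t.\tag{2}$$

Let $E_i$ be the event that $o_j\ne o_j'$ for some $j\le i+1$. Put $\Delta_i=|Y_{i+1}-Y_i|$ and $\Delta_i'=|Y_{i+1}'-Y_i'|$. Before the first disagreement of anchors we have $Y_i=Y_i'$. Hence

$$|Y_k-Y_k'|\le\sum_{i=-1}^{k-1}\mathbf 1_{E_i}(\Delta_i+\Delta_i').\tag{3}$$

**The anchors on $E_i$.** For $0\le j\le k$, let $\ell_j$ be the density of $\mathcal N(\theta',r_j^2I)$ relative to $\mathcal N(\theta,r_j^2I)$, and let $\delta_j$ be their total variation distance. Under $\mathcal N(\theta,r_j^2I)$, the function $\ell_j$ is distributed as $e^{s\zeta-s^2/2}$, with $\zeta$ standard normal and $s\le t/r_j\le4$. Thus $m_j=|\ell_j-1|+\delta_j$ has $L^3$ norm at most $Ct/r_j$. By Lemma 4, $\Pr(o_j\ne o_j')\le Ct/r_j$.

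Given the anchors, $\Delta_{-1}$ has mean at most $2|\theta|+2|o_0-\theta|$. The same holds for $\Delta'_{-1}$ with $o_0'$. By Lemma 4 and Cauchy–Schwarz, the term $i=-1$ of (3) has mean at most $C\sqrt d\,t$.

For $0\le i<k$, let $\mathbb E_i$ denote expectation over

$$(o,o')\sim\mathcal N(\theta,r_i^2I)\otimes\mathcal N(\theta,r_{i+1}^2I),$$

and write $T=T(\theta,o,o')$. Take a union bound over the level of disagreement, and use Lemma 4 and the independence of the levels. Restricted to $E_i$, each of the pairs $(o_i,o_{i+1})$ and $(o_i',o_{i+1}')$ has density, relative to this product law, at most

$$\frac{Ct}{r_i}(1+\ell_i)(1+\ell_{i+1})+m_i(1+\ell_{i+1})+(1+\ell_i)m_{i+1}=:\frac t{r_i}\,w_i .$$

Here $w_i>0$ and $\mathbb E_iw_i^3\le C$.

Given the anchors, Lemma 1 bounds the second moment of $\Delta_i$ by $T(\theta,o_i,o_{i+1})$, and that of $\Delta_i'$ by $T(\theta,o_i',o_{i+1}')$. So the estimates below apply to $\Delta_i'$ as well as to $\Delta_i$. Put $\beta_i^2=r_i^{-2}\mathbb E_iT$. Averaging over $U$ gives

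$$\mathbb E\sum_{i=0}^{k-1}\beta_i^2\le G(\theta)^2/\ln2.\tag{4}$$

**The logarithmic bound.** By Cauchy–Schwarz,

$$\mathbb E[\mathbf 1_{E_i}\Delta_i\mid U]\le\frac t{r_i}\,\mathbb E_i\big[w_i\sqrt T\big]\le Ct\beta_i.$$

By (4), the terms $i\ge0$ of (3) have total mean at most $Ct\sqrt k\,G(\theta)$.

**The entropy bound.** Let $\lambda>0$. Given the anchors, apply Lemma 3 to $P_\theta$ with $s=\lambda r_iw_i$. This gives

$$\mathbb E[\mathbf 1_{E_i}\Delta_i\mid U]\le\frac{Ct^2}{r_i}+\frac{t\beta_i^2}\lambda+2t\lambda\sum_{l\ge1}q_l\,x_{il}\,\mathbb E_i\big[w_i\mathbf 1\{w_i>x_{il}\}\big],\qquad x_{il}=\frac{t_l}{\lambda r_i}.$$

The last expectation is at most $C\min\{1,x_{il}^{-2}\}$. For fixed $l$, the numbers $x_{il}$ double with $i$, so $\sum_i\min\{x_{il},x_{il}^{-1}\}\le C$. Also $\sum_{i<k}t/r_i\le C$. The terms $i\ge0$ of (3) therefore have total mean at most

$$Ct\big(1+G(\theta)^2/\lambda+\lambda H_t(P_\theta)\big).$$

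When $G(\theta)$ is finite, choose $\lambda=(1+G(\theta))/\sqrt{1+H_t(P_\theta)}$.

Taking the better of the two bounds, and adding (2) and the term $i=-1$, proves the inequality with $L=C(\sqrt d+G)$. Lemma 2 gives $\int_\Theta L^2\le Cd$. ∎

### Proof of Theorem 2

It suffices to treat $d=n=2$. Extra data coordinates can be set to zero, and extra parameters can be ignored by the model and integrated out.

Identify the data plane with $\mathbb C$. Let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum a_j^2\le1$. We find universal constants $b,K$ and a model $(Q_\theta)$ with $W_\infty(Q_\theta,Q_{\theta'})\le K|\theta-\theta'|$, all of whose generators satisfy

$$\omega_g(t)\ge c\,t\,(a_1+\dots+a_k)\qquad\text{whenever }0<t\le\frac{a_kb^{-k}}{16K}.\tag{5}$$

Scaling the data by $1/K$ then gives the theorem. For item 1, take $a_j=k^{-1/2}$ for $j\le k$ and $a_j=0$ afterwards. For item 2, take $a_j=c/(\sqrt j\log(j+1))$, and let $k$ be the integer part of a small multiple of $\log(1/t)$.

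**One branch point per cell.** On $[-\frac12,\frac12]^2$ define

$$\rho(\theta)=\min\{|\theta|_\infty,\ \tfrac12-|\theta|_\infty\},\qquad F(\theta)=\{\pm\rho(\theta)e^{i\arg(\theta)/2}\}.$$

Let $\Sigma$ be the union of the boundary, the two diagonals, and the square $|\theta|_\infty=1/4$. Distances to sets in this proof are measured in $|\cdot|_\infty$. We have $\operatorname{dist}(\theta,\Sigma)\le\rho(\theta)\le1/4$. Off $\Sigma$, the local branches of $F$ are smooth, with gradient at most 2 and Hessian at most $C/\operatorname{dist}(\theta,\Sigma)$.

Let $b\ge4$ be an integer and $s_j=b^{-j}$. For each $j\ge1$, cut $\Theta$ into square cells of side $s_j$. On a cell with center $o$, put

$$F_j(\theta)=a_js_jF\big((\theta-o)/s_j\big).$$

Let $\Sigma_j$ be the union of the corresponding copies of $\Sigma$.

Call a level-$j$ cell *regular* if its distance to $\Sigma_i$ is at least $2^{j-i}s_j$ for every $i<j$. The other level-$j$ cells have total area at most $C\sum_{m\ge1}(2/b)^m$. Fix $b$ so that this is at most $1/2$. If $a_j>0$, then on a regular level-$j$ cell each $F_i$ with $i<j$ splits into two smooth nonvanishing branches.

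**The model.** Given $\theta$ and a sequence $z$ with $z_j\in F_j(\theta)$, define $\chi_j\in\{0,1\}$ recursively. Set $\chi_j=1$ exactly when $a_j>0$, the point $\theta$ is interior to a regular level-$j$ cell with center $o$, and

$$\Big|\sum_{i<j}\chi_i\nabla z_i(o)\Big|\le3.\tag{6}$$

Here $z_i(\cdot)$ is the branch of $F_i$ on that cell which equals $z_i$ at $\theta$. Put

$$u(\theta,z)=\sum_j\chi_jz_j,$$

and call the terms $\chi_jz_j$ its *digits*. Note that $\chi_j$ is determined by $\theta$ and the earlier digits.

Let $Q_\theta$ be the law of $u(\theta,z)$ when the $z_j$ are independent and uniform on $F_j(\theta)$. It is supported in the unit disc, and it is a $2^k$-point cloud if $a_{k+1}=0$.

Under this law, the sum in (6) is a sum of martingale differences, with second moment at most $4\sum a_i^2\le4$. By Chebyshev's inequality,

$$\Pr(\chi_j=1)\ge1/2\quad\text{inside every regular level-}j\text{ cell, provided }a_j>0.\tag{7}$$

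**Continuation.** Along a unit-speed segment $\theta(s)$, continue each $z_j$ to a $2a_j$-Lipschitz path $z_j(s)\in F_j(\theta(s))$, choosing either branch on leaving a zero. We claim that $u(\theta(s),z(s))$ is $K$-Lipschitz for a universal $K\ge2$.

By induction on $j$, the value of $\chi_j$ is constant while $\theta(s)$ stays in an open level-$j$ cell. Since $z_j$ vanishes on cell boundaries, $\chi_jz_j$ is Lipschitz, with derivative $\chi_j\dot z_j$ almost everywhere.

Consider a finite partial sum of $u$ at a given $s$, and let $j$ be its last index with $\chi_j=1$. If there is none, the derivative is zero. Otherwise (6), regularity and the Hessian bound show that the derivative has size at most

$$3+\sum_{i<j}\frac{Cs_j}{2^{j-i}s_j}+2\le K.$$

The partial sums converge uniformly, which proves the claim. Multiplying the paths $z_j(s)$ by independent signs now gives $W_\infty(Q_\theta,Q_{\theta'})\le K|\theta-\theta'|$.

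**Separation.** Suppose the digits of $z$ and $z'$, at the same $\theta$, first differ at index $i$. Then $\chi_i=\chi_i'=1$ and $z_i'=-z_i\ne0$. If $l>i$ and either $\chi_l$ or $\chi_l'$ equals 1, then regularity gives $|z_i|\ge a_i2^{l-i}s_l$. In that case $|z_l|=|z_l'|\le a_ls_l/4\le2^{i-l}|z_i|/4$. It follows that

$$|u(\theta,z)-u(\theta,z')|\ge2|z_i|-\tfrac12|z_i|\ge|z_i|.\tag{8}$$

In particular, a sample from $Q_\theta$ determines its digits.

**Loops force jumps.** Let $g$ be a generator for $(Q_\theta)$. Put $\eta_j=a_js_j/16$ and assume $0<Kt\le\eta_k$. Consider the grid graph on $(v+t\mathbb Z^2)\cap\Theta$, where $v\in[0,t)^2$.

Fix $j\le k$ and a regular level-$j$ cell with center $o$. On the annulus $s_j/8\le|\theta-o|_\infty\le3s_j/8$, we have $|z_i|\ge2\eta_j$ for all $i\le j$. Since $t\le s_j/32$, this annulus contains at least $s_j/(8t)$ disjoint square grid loops around $o$.

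Fix one such loop and a vertex on it. By (7), the $j$th digit of $g$ at this vertex is nonzero with probability at least $1/2$. We claim that in this event $g$ changes by at least $\eta_j$ across some edge of the loop.

Suppose not. For an edge from $\theta$ to $\theta'$, write $g_\theta=u(\theta,z)$ and continue $z$ along the edge to $\tilde z$. Then

$$|u(\theta',\tilde z)-g_{\theta'}|<Kt+\eta_j\le2\eta_j.$$

By (8), these two points have the same first $j$ digits. Also $\chi_j$ stays equal to 1 under continuation inside the cell. So the $j$th digit of $g$ follows a continuous nonzero branch of $F_j$ around the whole loop, and returns to its initial value. But such a branch changes sign around $o$. This proves the claim.

**Counting.** There are at least $1/(2s_j^2)$ regular level-$j$ cells. The expected number of grid edges with increment at least $\eta_j$ is therefore at least

$$\frac1{2s_j^2}\cdot\frac{s_j}{8t}\cdot\frac12=\frac1{32s_jt}.$$

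Since $\eta_{j+1}\le\eta_j/2$, every $x\ge0$ satisfies $x\ge\frac12\sum_{j\le k}\eta_j\mathbf 1\{x\ge\eta_j\}$. So the expected sum of all edge increments is at least $(a_1+\dots+a_k)/(1024\,t)$. Its integral over $v\in[0,t)^2$ is at most $2\omega_g(t)$, which proves (5). ∎

### Proof of Theorem 3

In this proof, matching and Move refer to $W_p$, and constants may depend on $d$ and $p$. The inequality of [18] states that in $L^p$, for $1<p\le2$,

$$\|x\|^2+(p-1)\|y\|^2\le\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big).$$

It also holds for $\mathbb R^n$-valued functions, which embed isometrically in a scalar $L^p$ space by pairing with a normalized Gaussian vector. It says that $\|\cdot\|^2$ is strongly convex. So every convex combination $\bar u=\sum\lambda_su_s$ satisfies

$$(p-1)\sum_s\lambda_s\|u_s-\bar u\|^2\le\sum_s\lambda_s\|u_s\|^2-\|\bar u\|^2.\tag{9}$$

**Defects along lines.** Now let $r_i=2^{-i}$ for $i\in\mathbb Z$. For a coordinate vector $e$ and $r=r_i$, put

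$$A=\frac1{4r^2}\sum_{s=-2}^{1}D\big(o+sre,\ o+(s+1)re\big)^2,\qquad B=\frac{D(o-2re,\ o+2re)}{4r}.$$

Then $B^2\le A\le1$. Let $\gamma_i(o)^2$ be the sum of $A-B^2$ over the $d$ coordinate vectors, and let $\bar\gamma_i^2=\langle\gamma_i^2\rangle$. The period average of $B^2$ at level $i$ equals that of $A$ at level $i-2$. By telescoping,

$$\sum_{i\in\mathbb Z}\bar\gamma_i^2\le2d.\tag{10}$$

**Comparing velocities.** An *$i$-velocity* of $X\sim P_o$ in direction $e$ is a vector $(X'-X)/r_i$, where $X'\sim P_{o+r_ie}$ is matched to $X$. Its norm is at most 1. For a fixed direction we claim:

(a) If $v$ is an $i$-velocity and $v'$ is an $(i-1)$-velocity of $X$, then $\|v-v'\|\le C\gamma_i(o)$.

(b) If moreover $\tilde v$ is an $(i-1)$-velocity of $\tilde X\sim P_{\tilde o}$, and $|o-\tilde o|+\|X-\tilde X\|\le\eta r_i$, then $\|v'-\tilde v\|\le C(\gamma_i(o)+\sqrt\eta)$.

To prove these, match $Y\sim P_{o-2re}$ to $X$ and put $w=(X-Y)/2r$. Apply (9) to $w,v'$ with equal weights. Their mean squared norm is at most $A$, and their mean has norm at least $B$. Thus $\|w-v'\|\le C\gamma_i(o)$.

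Next let $v''$ be an $i$-velocity of $X+rv$. The same two bounds hold for $w,v,v''$ with weights $\frac12,\frac14,\frac14$. Thus $\|w-v\|\le C\gamma_i(o)$, and (a) follows.

For (b) we may assume $\eta\le1$. The Lipschitz property gives $\|\tilde v\|\le\|v'\|+\eta$ and $\|(w+\tilde v)/2\|\ge B-\eta$. So (9) gives $\|w-\tilde v\|^2\le C(\gamma_i(o)^2+\eta)$, and (b) follows.

**The generator.** Shift the dyadic cubes of $\mathbb R^d$ by a uniform vector $U\in[0,1)^d$. For $j\ge0$, let $o_j$ be the lowest corner of the half-open cube of side $r_j$ that contains $\theta$.

Start with a sample of $P_0$ and move it to $o_0$. Then go from each $o_{l-1}$ to $o_l$ by at most $d$ coordinate steps of length $r_l$, applying Move at each step. Use one independent uniform variable per level and coordinate, shared by all $\theta$. As before, the samples converge to a limit $g_\theta\sim P_\theta$. Parameters in the same level-$j$ cube have the same samples through level $j$.

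**The estimate.** Fix $|h|\le t$. Choose $k$ with $r_k\le t<2r_k$, and put $m=\lceil\log k\rceil$. Let $\theta$ be uniform on $[0,2)^d$. Let $J$ be the last level $j\le k$ at which $\theta$ and $\theta+h$ share a cube, with $J=-1$ if there is none. Then $\Pr(J=j)\le Ct/r_j$, and the event $J=-1$ contributes at most $Ct$ to the mean displacement.

Fix $\theta$ and $U$ with $J=j\ge0$. Let $X\sim P_o$ be the common sample at level $j$, and choose a $(j-m)$-velocity $V_e$ of $X$ in each coordinate direction $e$.

A step of level $l>j$ in either run starts from some $\tilde X\sim P_{\tilde o}$ with $|o-\tilde o|+\|X-\tilde X\|\le Cr_j$. Apply (a) repeatedly at $\tilde X$, and then (b). The increment of this step differs in norm from the corresponding $r_lV_e$ by at most

$$Cr_l\Big(2^{-m/2}+\gamma_{j-m+1}(o)+\sum_{i=j-m+1}^{l}\gamma_i(\tilde o)\Big).$$

If all these increments were exactly $r_lV_e$, the difference $g_{\theta+h}-g_\theta$ would equal $\sum_e(h\cdot e)V_e$, which has norm at most $Ct$.

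The relative position $\theta-U\bmod\mathbb Z^d$ is independent of $\theta$. It determines $J$ and all the offsets $o-\theta$ and $\tilde o-\theta$. Given this position, each $\gamma_i$ above therefore has mean at most $\bar\gamma_i$. Writing $l=j+q$, we obtain

$$\big\langle\mathbb E|g_{\theta+h}-g_\theta|\big\rangle\le Ct+Ct\sum_{j=0}^k\sum_{q\ge1}2^{-q}\Big(2^{-m/2}+\sum_{s=1-m}^{q}\bar\gamma_{j+s}\Big).$$

By (10), $\sum_{j=0}^k\bar\gamma_{j+s}\le C\sqrt k$ for every $s$. The right side is thus at most $Ct(1+k2^{-m/2}+m\sqrt k)\le Ct\sqrt k\log k$. ∎

### Proof of Corollary 1

Run Algorithm 1 on an ordered list of all $N$ points. At each move, use the first optimal permutation under a fixed Borel ordering. By Birkhoff's theorem, this gives an optimal coupling of the two clouds. Almost surely, the lists converge for almost every $\theta$ to a labeling $(x_i(\theta))_i$ of $P_\theta$. Elsewhere, use the lexicographic labeling.

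Let $g_\theta=x_I(\theta)$, with $I$ an independent uniform index. The proof of Theorem 1 used only two properties of the samples: consecutive samples are matched given the anchors, and two runs coincide until their anchors differ. Both hold here, so $\omega_g(t)\le C_d\,t\sqrt{\log N}$.

The total variation of a function is at most the sum, over coordinate directions, of the lower limits of the $L^1$ norms of its difference quotients. By Fatou's lemma, $\frac1N\sum_i\mathrm{TV}(x_i)$ has expectation at most $C_d\sqrt{\log N}$. Some realization achieves this bound.

Conversely, any labeling gives a generator $x_I$ with $\omega_g(t)\le\frac tN\sum_i\mathrm{TV}(x_i)$. The lower bound follows from Theorem 2(1). ∎

### Proof of Corollary 2

Let $g$ come from Theorem 1. Put $s=\varepsilon^2$, take a smooth probability density $\phi$ with compact support in $(0,1)^d$, and set

$$\tilde g_\theta=\int g_{(1-s)\theta+sy}\,\phi(y)\,dy .$$

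This map is smooth in $\theta$, with

$$\nabla_\theta\tilde g_\theta=-\frac{1-s}s\int\big(g_{(1-s)\theta+sy}-g_{(1-s)\theta}\big)\otimes\nabla\phi(y)\,dy.$$

Its mean gradient is at most $C_d\,\omega_g(\sqrt d\,s)/s\le C_d\sqrt{\log(1/\varepsilon)}$. Its mean $W_1$ error is at most $C_d\,\omega_g(\sqrt d\,s)+\sqrt d\,s\le\varepsilon/2$.

Now represent the noise as a Borel function of a uniform variable on $\mathbb R/\mathbb Z$, and convolve in that variable with a narrow smooth kernel. The result is jointly smooth. Its mean gradient is no larger, and the added error can be made smaller than $\varepsilon/2$. This proves item 1.

For item 2, take the model of Theorem 2(1), with the largest $k$ such that $\varepsilon\le C^{-k}$. Let $g$ be any map allowed in the definition of $\Lambda(\varepsilon)$. Using extra noise and measurably chosen $W_1$-optimal couplings, correct $g$ to an exact generator $\hat g$ with $\int_\Theta\mathbb E|\hat g_\theta-g_\theta|\,d\theta\le\varepsilon$. Then

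$$c\,\varepsilon\sqrt k\le\omega_{\hat g}(\varepsilon)\le2\varepsilon+\varepsilon\int_\Theta\mathbb E|\nabla_\theta g_\theta(Z)|\,d\theta .$$

Since $k\ge c\log(1/\varepsilon)$, the claim follows for small $\varepsilon$. ∎
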